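# A nearly instance-optimal Reinforcement Learning algorithm in the continuous case based on greedy trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic control problems in continuous time and space, with discount and exit time, whose dynamics and reinforcements are unknown. Munos (1997) proved that a finite difference learning algorithm converges to the value function, provided that every transition of a regular grid keeps being explored. We remove this hypothesis, and reduce the observations almost to the least number that the problem at hand allows.

Our algorithm has no simulator. It follows its greedy control from initial states that an adversary may choose, and it maintains guaranteed bounds on the value function. In all but finitely many episodes, these bounds are $\varepsilon$-close at the initial state and the control is $\varepsilon$-optimal.

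On each problem, and for every discount factor, the algorithm reads the reinforcement at most $O(\log 1/\varepsilon)$ times as often as any error-free learner must, even one that knows the dynamics. When the value function is Lipschitz, the number of unsuccessful episodes obeys the same bound. If moreover the controls are finitely many, the factor against learners that record whole trajectories is $O(1/\varepsilon)$, and no on-line learner achieves a smaller exponent in all dimensions.

## 1 Introduction

The convergence theorem of [Munos, 1997] states that the values computed by Finite Difference Reinforcement Learning (FDRL) approach the value function (VF) on any compact set $\Omega$ of interior states as the grid step tends to 0. It assumes that the trajectories repeatedly carry out every transition, in every cell and for every control. It does not say how to produce such trajectories, how many are needed, or whether the resulting control is good. That paper closes by asking for adaptive multi-resolution methods. Convergence was later extended to other schemes and to diffusions ([Munos and Bourgine, 1997], [Munos, 2000]), and refinement criteria were studied experimentally in [Munos and Moore, 2002].

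Quantitative results in Reinforcement Learning (RL) are mostly for discrete time. For deterministic systems, [Bernstein and Shimkin, 2010] obtain polynomial mistake bounds with an adaptive resolution and with upper and lower values, and [Yang *et al.*, 2019] obtain a nearly optimal worst-case regret. The bounds of [Cao and Krishnamurthy, 2020] and [Jin *et al.*, 2025] adapt to the problem through a zooming dimension. In continuous time, [Treven *et al.*, 2023] bound the regret for a calibrated statistical model, and [Akian *et al.*, 2023] refine grids around optimal trajectories when the model is known.

Here we ask for more: on *each* problem, the algorithm should need hardly more observations than a learner designed for that problem. Such results are known, up to logarithms, for integrating a Lipschitz function of one variable ([Baran *et al.*, 2008]) and for maximizing a Lipschitz function ([Bachoc *et al.*, 2021]). They are also known, up to horizon factors, for finite deterministic decision processes with noisy rewards ([Tirinzoni *et al.*, 2022]). We know of none for control in continuous time. In this case the learner sees only the points to which it can steer an unknown system, a small error may make it cross the boundary, and the VF need not be Lipschitz.

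*Section 2* sets out the problem and the protocol. *Section 3* gives a lower bound for each problem. *Section 4* builds a scheme that encloses the VF. *Section 5* describes the algorithm, called *Multi-Resolution Reinforcement Learning* (MRRL), and states the main results. The *Appendices* contain the proofs.

## 2 A formalism for the control problem

Let $O\subset\mathbb R^d$ be open and bounded with a $\mathcal C^2$ boundary, let $U\subset\mathbb R^{d'}$ be compact, and let $0<\gamma<1$. Norms are Euclidean. Given $f:\mathbb R^d\times U\to\mathbb R^d$, a measurable control $u(\cdot)$ drives the state by $\dot x=f(x,u)$ until the time $\tau=\inf\{t:x(t)\notin\bar O\}$. We set
$$J(x;u(\cdot))=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

With $n$ the outward normal, we assume:

- **(H1)** $f$, $r$ and $R$ are bounded by $M$ and $L$-Lipschitz.
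- **(H2)** For some $\nu>0$ and all $y\in\partial O$, both $\min_u f(y,u)\cdot n(y)$ and $\max_u f(y,u)\cdot n(y)$ have absolute value at least $4\nu$.

The boundary hypotheses of [Munos, 1997] say that these two continuous functions never vanish, so by compactness they amount to (H2). In (H1) we add Lipschitz continuity in $u$, which is automatic for finite $U$. We need no lower bound on $|f|$. The letters $C,c$ denote positive constants that depend only on $O,U,\gamma,M,L,\nu$.

Let $p(x)$ be the *depth* of $x$, that is, its signed distance to $\partial O$, positive in $O$. Near $\partial O$ the function $p$ is $\mathcal C^2$ and $x$ has a unique projection $\pi(x)$ on $\partial O$. We extend $n$ to a Lipschitz field on $\mathbb R^d$ with $|n|\le1$, equal to $-\nabla p$ near $\partial O$.

### 2.1 Regularity of the value function

The following estimate uses the method of [Soner, 1986]. It is proved in Appendix C.

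**Theorem 1 (Regularity)** *There are $A\ge1$ and $t_0>0$, depending only on $O,M,L,\nu$, with the following property. If $0<\alpha\le1$ and $\gamma^{t_0}A^\alpha<1$, then*
$$|V(x)-V(y)|\le \frac{C\,|x-y|^\alpha}{1-\gamma^{t_0}A^\alpha}\qquad\text{for all }x,y\in\bar O.$$

So $V$ is always Hölder continuous, and it is Lipschitz for small $\gamma$. By dynamic programming (DP), it is also Lipschitz for every $\gamma$ if any two points can be joined inside $O$ in a time proportional to their distance.

### 2.2 The learning protocol

The learner knows $O,U,\gamma,M,L,\nu$ and an accuracy $\varepsilon\in(0,1]$. It does not know $f,r,R$. Each *episode* starts at a state $x_0$ in a set $\Omega\subset O$. An adversary may choose these states, and the learner need not know $\Omega$. The learner sees the state and chooses the control. It makes a *reading* whenever it looks at the current value of $r$, or at the value of $R$ on exit.

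Before each episode the learner announces two functions $\underline V,\overline V$. With $J$ the reinforcement functional of the episode, the episode is *successful* if
$$\overline V(x_0)-\underline V(x_0)\le\varepsilon\qquad\text{and}\qquad J\ge V(x_0)-\varepsilon .$$

## 3 The number of readings that a problem requires

We first merge $r$ and $R$. Fix $u_\partial\in\mathbb R^{d'}$ at distance $2M/L$ from $U$, and let
$$Z=(\bar O\times U)\cup(\partial O\times\{u_\partial\}).$$
Define $g=r$ on the first part and $g(y,u_\partial)=R(y)$ on the second. Call a function on $Z$ *admissible* if it is bounded by $M$ and $L$-Lipschitz. Then $r,R$ satisfy (H1) exactly when $g$ is admissible.

A trajectory defines an *occupation measure* $m$ on $Z$, with mass $\gamma^t dt$ at $(x(t),u(t))$ and mass $\gamma^\tau$ at $(x(\tau),u_\partial)$. Thus $J=\int g\,dm$.

Let $a=\min\{L/2,\ M/(2\operatorname{diam}Z)\}$. A nonempty set $S\subset Z$ is a *witness* if every trajectory starting at some $x\in\Omega$ satisfies
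$$a\int \operatorname{dist}(z,S)\,dm(z)\le V(x)-J+2\varepsilon. \tag{1}$$
Let $N$ be the least size of a witness. It is finite, since a $c\varepsilon$-net of $Z$ is a witness.

We compare MRRL with learners that have many more rights. A *competitor* knows $f$ and $\Omega$, reads $g$ adaptively at arbitrary points of $Z$, then stops and returns a function on $\Omega$. It may be randomized. It is *sure* if, for every admissible $g$, its output is always within $\varepsilon$ of $V$ on $\Omega$.

As in [Bachoc *et al.*, 2021], lower bounds require that the known constants not be attained. We say that $g$ *has slack* if it is bounded by $M/2$ and $L/2$-Lipschitz. Every problem has slack once $M$ and $L$ are doubled.

**Theorem 2 (Lower bound)** *If $g$ has slack, every sure competitor makes at least $N-1$ readings on this problem.*

*Proof.* Let $S$ be the set of points read, or any single point if there is none. The function $g'=g+a\operatorname{dist}(\cdot,S)$ is admissible and gives the same readings, hence the same output. So its VF satisfies $V'\le V+2\varepsilon$ on $\Omega$. Since $\int g'dm\le V'(x)$, inequality (1) holds. ∎

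## 4 A scheme with upper and lower values

Let $\theta>0$ be a small constant depending only on $O,U,\gamma,M,L,\nu$. The proofs impose finitely many upper bounds on it. The algorithm is given a number $H\ge1$ such that
$$|V(x)-V(y)|\le H|x-y|+\theta^4\varepsilon/2\qquad\text{on }\bar O. \tag{2}$$
This is no restriction: Theorem 1 supplies an $H$ of order $\varepsilon^{1-1/\alpha}$ that is valid for all problems satisfying (H1) and (H2). In the Lipschitz cases of section 2.1, $H$ does not depend on $\varepsilon$. We set
$$\sigma=\theta\varepsilon,\qquad P=2H/\theta,\qquad \kappa=\theta\sigma/P,\qquad h=\theta\kappa^2,\qquad\delta=\kappa h .$$

Let $\Sigma^\delta\subset\bar O$ and $U^\delta\subset U$ be finite $\delta$-nets. We keep two tables $W^+,W^-$ on $\Sigma^\delta$, initially equal to $\pm(1+M+M/\ln\frac1\gamma)$. As in [Yang *et al.*, 2019], they are interpolated by Lipschitz envelopes:
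$$I^+(x)=\min_\xi\,[W^+(\xi)+P|x-\xi|],\qquad I^-(x)=\max_\xi\,[W^-(\xi)-P|x-\xi|].$$
The announced functions are $\overline V=I^++\sigma$ and $\underline V=I^--\sigma$.

Suppose that we have estimates $\hat f,\hat g$ and error bounds $e_f,e_g$ that are *valid*, meaning that $|\hat f-f|\le e_f$ on $\bar O\times U$ and $|\hat g-g|\le e_g$ on $Z$. At a node $\xi$, each $u\in U^\delta$ gives two possible actions.

- A **move** holds $u$ during the time $h$. With all estimates taken at $(\xi,u)$, its qualities are those of a semi-Lagrangian scheme (see [Falcone, 1987]) with a bonus:
$$Q^\pm=h\hat g+\gamma^hI^\pm(\xi+h\hat f)\pm h(e_g+Pe_f+\sigma). \tag{3}$$
It is always allowed for $W^-$. It is allowed for $W^+$ if $p(\xi)>\kappa/2$ or $\hat f\cdot n(\xi)-e_f\le-3\nu$.

- An **exit** holds $u$ until the state leaves $\bar O$. With $z=(\pi(\xi),u_\partial)$, its qualities are
$$Q^\pm=\hat g(z)\pm(e_g(z)+\sigma). \tag{4}$$
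It requires $p(\xi)\le3\kappa$. With $\hat f,e_f$ taken at $(\xi,u)$, it is then allowed for $W^+$ if $\hat f\cdot n(\xi)+e_f\ge3\nu$, and for $W^-$ if $\hat f\cdot n(\xi)-e_f\ge2\nu$.

Let $T^\pm(\xi)$ be the largest $Q^\pm$ among the actions allowed for $W^\pm$. The updating rules are:
$$\begin{aligned}&\text{if }W^+(\xi)>T^+(\xi)+\sigma h,\text{ set }W^+(\xi)=T^+(\xi);\\ &\text{if }W^-(\xi)<T^-(\xi)-\sigma h,\text{ set }W^-(\xi)=T^-(\xi).\end{aligned}\tag{5}$$

**Theorem 3 (The scheme encloses the VF)** *Suppose that the estimates, which may change over time, remain valid. Then some action is allowed for each table at each node, at most $C|\Sigma^\delta|/(\sigma h)$ updates occur in total, and $\underline V\le V\le\overline V$ on $\bar O$ at all times.*

## 5 The MRRL algorithm

**The grids.** Fix a cube containing $Z$, of diameter at least $M/(2L)$. A *cell* is a half-open dyadic subcube that meets $Z$. We keep two partitions of $Z$ into cells, one for $f$ and one for $g$. Each cell $X$ carries a constant estimate and the error bound
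$$e(X)=2L\operatorname{diam}X+\sigma/P.$$
Each grid starts as the whole cube, with estimate 0. A cell is split only after it has been *measured*, and its children take the measured value as their estimate.

Let $D=d$ if $U$ is finite, and $D=d+d'$ otherwise. For $t\ge1$, a ball of radius $ts$ meets at most $Ct^D$ cells of diameter $s$.

**An episode.** First apply (5) until no update is possible. Then, at each time $kh$, let $x_k$ be the state and $\xi_k$ a nearest node. Take an action attaining $T^+(\xi_k)$, with control $u_k$.

- If $e_f(\xi_k,u_k)>\nu/2$, hold $u_k$ during the time $h$ or until exit. Measure the cell of $(\xi_k,u_k)$ in the grid of $f$, and *abandon* the episode.
- Otherwise, carry out the action.

The episode also ends on exit, or when $\gamma^{kh}\le\sigma$. If it ends before exit, $J$ is defined by any continuation of the control.

To a move we attach the point $z_k=(\xi_k,u_k)$ with mass $h\gamma^{kh}$. To an exit we attach $z_k=(\pi(\xi_k),u_\partial)$ with mass $\gamma^{kh}$. Let $\mu_g$ be the sum of all these point masses, and $\mu_f$ the sum of those of the moves. A cell of the grid $i\in\{f,g\}$ is *used* if it contains an atom of $\mu_i$.

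To measure a cell of the grid of $g$ at step $k$ is to read $r(x_k,u_k)$ for a move, or $R$ at the exit point for an exit. To measure a cell of the grid of $f$ is to divide the displacement during the step by its duration, as FDRL does. The grids change only between episodes.

**Refinement.** With $\Lambda_g=1$ and $\Lambda_f=P$, define for an episode that is not abandoned
$$B=\max_{i\in\{f,g\}}\ \Lambda_i\int e_i\,d\mu_i . \tag{6}$$
A grid $i$ attaining the maximum is *selected*. The episode is *informative* if $B>\varepsilon/16$. The algorithm has two modes.

- **Sparse mode.** Every cell has a *credit*, equal to 0 when it is created. After an informative episode, each cell $X$ of the selected grid $i$ receives the credit
$$\Lambda_i\,e(X)\,\mu_i(X)/B. \tag{7}$$
These amounts sum to 1. A cell whose credit has reached 1 is measured at its next use. No other cell is measured, except on abandoning. Measured cells are split at the end of the episode, after the credits have been given.

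- **Full mode.** Every used cell is measured. After an informative episode, all used cells of the selected grid are split. A cell that caused an abandonment is also split.

**Theorem 4 (Convergence and near-optimality of the algorithm)** *Assume (H1) and (H2). Run MRRL in sparse mode from any sequence of initial states in any set $\Omega\subset O$, and let*
$$N'=\min\{N\log(2/\varepsilon),\ \varepsilon^{-D}\}.$$

1. *At all times, $\underline V\le V\le\overline V$ on $\bar O$.*
2. *The total number of readings is at most $CN'$.*
3. *The number of unsuccessful episodes and the number of velocity measurements are at most $CH^DN'$.*
4. *Suppose that each episode starts at a point of $\Omega$ where $\overline V-\underline V>\varepsilon$, as long as there is one. Then after at most $CH^DN'$ episodes, $\sup_\Omega|\overline V-V|\le\varepsilon$.*

*In particular, if $g$ has slack and some sure competitor makes $q$ readings on this problem, then MRRL makes at most $C(q+1)\log(2/\varepsilon)$ readings and has at most $CH^D(q+1)\log(2/\varepsilon)$ unsuccessful episodes.*

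**Remark 1** *Part 4 gives the conclusion of theorem 4 of [Munos, 1997] with a stopping rule, without the exploration hypothesis, and even for $\Omega=O$. For convergence alone the constants need not be known: the choice $M=L=1/\nu=1/\varepsilon$ is valid for all small $\varepsilon$.*

**Remark 2** *$N$ can be far below the size of a regular grid. Suppose that $\Gamma\subset Z$ is a finite union of curves of finite length, that $j\ge1$, and that $\int\operatorname{dist}(z,\Gamma)^jdm=O(V-J)$ uniformly over trajectories from $\Omega$. For each dyadic $t\ge\varepsilon^{1/j}$, take a net of the $t$-neighbourhood of $\Gamma$ whose step is a small multiple of $t^j$. The union of these nets is a witness, so $N=O(\varepsilon^{-(1+D(j-1))/j})$. This is $\varepsilon^{-(D+1)/2}$ for $j=2$, and $\varepsilon^{-1}$ in every dimension for $j=1$. An example is the tracking of a periodic orbit $\Omega\subset O$, with $U$ finite, $r=-\operatorname{dist}(x,\Omega)^j$ and $R=-1$.*

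**Remark 3** *Weighting a local error by an occupation measure is the idea behind the influence criterion of [Munos and Moore, 2002]. The guarantee comes from the normalization in (7), which lets each episode pay for only one split.*

We now give the competitor two further rights. A *Monte Carlo* competitor only has to be $\varepsilon$-accurate with probability $2/3$, for each admissible $g$. A *recording* competitor, instead of making readings, runs trajectories with piecewise constant controls from states of its choice and sees $g$ all along them. Its cost $\mathcal T$ is the number of its trajectories plus their total duration.

**Theorem 5 (Stronger competitors)** *Assume (H1), (H2) and that $g$ has slack. In full mode, $\underline V\le V\le\overline V$ at all times. For any sequence of initial states in $\Omega$, the number of unsuccessful episodes is at most:*

1. *$CH^D\log(2/\varepsilon)\,(1+\mathbb E q)$, where $q$ is the number of readings of any Monte Carlo competitor on this problem;*
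2. *$CH^D\varepsilon^{-1}(1+\mathbb E\mathcal T)$ if $U$ is finite, where $\mathcal T$ is the cost of any Monte Carlo recording competitor on this problem.*

The episodes of MRRL last $O(\log(2/\varepsilon))$. For such episodes, the next theorem shows that no on-line learner can replace $\varepsilon^{-1}$ in part 2 by a smaller power valid in all dimensions.

**Theorem 6 (The exponent is sharp)** *For each $d\ge2$ there is a problem with slack, finite $U$ and $V\equiv0$ that has the following property for small $\varepsilon$. Take any deterministic learner in the protocol of section 2.2 that does not know $\Omega$, records its episodes, limits their duration to $T\ge1$, and announces bounds valid for every admissible $g$. Then there are*
$$k=\lfloor c\,(T\varepsilon^{d-1})^{-1/(d+1)}\rfloor$$
*initial states from which it has $k$ unsuccessful episodes. Yet for the set $\Omega$ of these states, a sure recording competitor has $\mathcal T\le C\log(2/\varepsilon)$.*

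## 6 Conclusion

Greedy trajectories are enough to learn the VF and a nearly optimal control, and the number of readings that a problem requires is $N$, up to a logarithm and a constant.

Several limits remain. MRRL stores a local model, whereas FDRL is model-free. Its observations are adaptive but its tables are not, so the computation per episode is polynomial in $H/\varepsilon$ only in fixed dimension, and the constants are exponential in $D$. When $V$ is merely Hölder, the factor $H^D$ in the number of episodes is a power of $1/\varepsilon$. We do not know whether this factor, or the logarithm, can be avoided. Noisy readings and stochastic dynamics are not treated.

## A Appendix: proof of theorems 3 and 4

### A.1 Idea of the proof

In *section A.2* we build two Lipschitz functions close to $V$ that the tables can never cross. This gives Theorem 3 in *section A.3*. In *section A.4* we show that the loss of an informative episode is $O(B)$. By (1), its trajectory is then at average distance $O(B)$ from any witness. So half of its credit goes to cells that are large compared with their distance to the witness. We count these cells in *section A.5* and conclude in *section A.6*.

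Until we substitute $P=2H/\theta$ in the final counts, the constants $C,c$ do not depend on $\theta$. Since $P\kappa=\theta\sigma$, any term $C\kappa$ or $CP\kappa$ is at most $\sigma$ for small $\theta$. We also use $\delta\le h\le\theta\kappa$ and $\kappa\le\theta$.

We shall need the following fact about exits.

> **(E)** Let $x\in\bar O$ with $p(x)\le4\kappa$. Suppose that every value $u$ of the control satisfies $f(x,u)\cdot n(x)\ge\nu$. Then the trajectory exits within time $C\kappa$, at distance at most $C\kappa$ from $\pi(x)$, and $|J-R(\pi(x))|\le C\kappa$.

Indeed, the depth decreases at rate at least $\nu/2$ while the state stays within distance $c$ of $x$.

### A.2 Two comparison functions

We combine a sup-convolution (see [Crandall *et al.*, 1992]) with a shift along the normal, as in [Soner, 1986]. Let $\eta=\theta\kappa$ and $\psi(v)=\frac P2\sqrt{|v|^2+\eta^2}$. For $x\in\mathbb R^d$, define
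$$w(x)=\max_{y\in\bar O}\,[V(y)-\psi(y-x)],\qquad w^\pm(x)=w(x\pm\kappa n(x)).$$
The function $w$ is $P/2$-Lipschitz, so $w^\pm$ are $P$-Lipschitz. As $n$ is Lipschitz, for $|b|\le M$ we have
$$|w^\pm(x+hb)-w(x\pm\kappa n(x)+hb)|\le CP\kappa h. \tag{8}$$

**Location of the maximum.** Let $x'$ be at distance $\ell\le\kappa$ from $\bar O$. Let $y$ attain $w(x')$, and let $v=y-x'$. Comparing $y$ with a point of $\bar O$ nearest to $x'$, and using (2) with $\theta^4\varepsilon/2=H\eta$, we get
$$\tfrac P2(|v|-\ell-\eta)\le H(|v|+\ell+\eta).$$
Since $H=\theta P/2$, it follows that
$$|v|\le\tfrac{1+\theta}{1-\theta}(\ell+\eta)\le\ell+5\theta\kappa. \tag{9}$$
For $x\in\bar O$, the maximizers for $w^\pm(x)$ are thus within $3\kappa$ of $x$. Using (2) for the upper bound and $y=x$ for the lower bound,
$$|w^\pm-V|\le CP\kappa\le\sigma\qquad\text{on }\bar O. \tag{10}$$

**Lemma 1** *For all $x\in\bar O$ and $u\in U$,*
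$$w^-(x)\ge hr(x,u)+\gamma^hw^-(x+hf(x,u))-\sigma h.$$
*If moreover $p(x)\le3\kappa$ and $f(x,u)\cdot n(x)\ge2\nu$, then $w^-(x)\ge R(\pi(x))-\sigma$.*

*Proof.* The second claim follows from (E) and the first inequality of (10).

For the first claim, let $x'=x-\kappa n(x)$, which has depth at least $\kappa$, and let $x''=x'+hf(x,u)$. By (9), a maximizer $y''$ for $w(x'')$ lies within $5\theta\kappa$ of $x''$. Let $y'$ be the point that the constant control $u$ brings to $y''$ in time $h$. This path stays in $O$ and within $C\kappa$ of $x$. Hence $|(y'-x')-(y''-x'')|\le C\kappa h$, and by DP,
$$V(y')\ge hr(x,u)+\gamma^hV(y'')-C\kappa h.$$
Since $\psi(y''-x'')\le P\kappa$ and $1-\gamma^h\le Ch$, we obtain
$$w^-(x)\ge V(y')-\psi(y'-x')\ge hr(x,u)+\gamma^hw(x'')-CP\kappa h .$$
We conclude with (8). ∎

**Lemma 2** *For each $x\in\bar O$ there is $u\in U^\delta$ for which one of the following holds:*

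*(a) $p(x)\le3\kappa$, $f(x,u)\cdot n(x)\ge3\nu$ and $w^+(x)\le R(\pi(x))+\sigma$;*

*(b) $w^+(x)\le hr(x,u)+\gamma^hw^+(x+hf(x,u))+\sigma h$, and either $p(x)>\kappa/2$ or $f(x,u)\cdot n(x)\le-3\nu$.*

*Proof.* Let $x'=x+\kappa n(x)$, with $\ell,y,v$ as above, so that $w^+(x)=V(y)-\psi(v)$. The Hessian of $\psi$ is bounded by $P/(2\eta)$, and $h/\eta=\kappa$. So by (8), for every $u$ and every $y_1\in\bar O$ with $|y_1-y|\le Mh$,
$$w^+(x+hf(x,u))\ge V(y_1)-\psi(v)+\nabla\psi(v)\cdot\big(hf(x,u)-(y_1-y)\big)-CP\kappa h. \tag{11}$$

*Case $p(x)\le\kappa/2$.* If all controls point outward at $\pi(x)$, then (E) gives $V(x)\le R(\pi(x))+C\kappa$, and (a) follows from (10).

Otherwise (H2) gives $u\in U^\delta$ with $f(x,u)\cdot n\le-3\nu$, where $n=n(x)=n(x')$. Here $\ell=-p(x')\in[\kappa/2,\kappa]$. Taylor's formula gives $0\le p(y)\le-\ell-n\cdot v+C\kappa^2$. With (9),
$$|v+\ell n|^2\le(\ell+5\theta\kappa)^2-\ell^2+C\kappa^3\le C\theta\kappa^2 .$$
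Thus $v\cdot f(x,u)\ge3\nu\ell-C\sqrt\theta\,\kappa\ge\nu\kappa$. As $\sqrt{|v|^2+\eta^2}\le2\kappa$, we get $\nabla\psi(v)\cdot f(x,u)\ge P\nu/4$. Then (11) with $y_1=y$ yields
$$hr(x,u)+\gamma^hw^+(x+hf(x,u))\ge w^+(x)-Ch+\gamma hP\nu/8 .$$
Since $P\ge2/\theta$, (b) holds.

*Case $p(x)>\kappa/2$.* Now $\ell\le\kappa/2$, so $|y-x|\le2\kappa$. Take a $\kappa h$-optimal control $u(\cdot)$ from $y$, with exit time $\tau$.

If $\tau<h$, then $p(x)\le3\kappa$ and $w^+(x)\le V(y)\le R(\pi(x))+C\kappa$. A trajectory leaves $\bar O$ within $C\kappa$ of $\pi(x)$, so $\max_uf\cdot n\le-4\nu$ is impossible at $\pi(x)$. By (H2) this maximum is at least $4\nu$, and (a) holds.

If $\tau\ge h$, let $y_1$ be the state at time $h$. Then
$$V(y)\le\int_0^hr(x,u(t))dt+\gamma^hV(y_1)+C\kappa h,\qquad\Big|y_1-y-\int_0^hf(x,u(t))dt\Big|\le C\kappa h .$$
Apply (11) with $u=u(t)$ and average over $t\in[0,h]$. The gradient term averages to $O(P\kappa h)$. So the average of $hr(x,u(t))+\gamma^hw^+(x+hf(x,u(t)))$ is at least
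$$V(y)-\gamma^h\psi(v)-CP\kappa h\ge w^+(x)-CP\kappa h.$$
Some $u\in U$ does as well as the average. Replacing it by a nearest point of $U^\delta$ costs at most $CP\delta h$, so (b) holds. ∎

### A.3 Proof of theorem 3

We show by induction that $W^+\ge w^+$ and $W^-\le w^-$ on $\Sigma^\delta$. This holds initially by (10). Whenever it holds, we have $I^+\ge w^+$ and $I^-\le w^-$ on $\mathbb R^d$, because $w^\pm$ are $P$-Lipschitz.

By validity, the action given by Lemma 2 at $\xi$ is allowed for $W^+$, and (3) or (4) gives it $Q^+\ge w^+(\xi)$. By validity and Lemma 1, every action allowed for $W^-$ has $Q^-\le w^-(\xi)$. So the rules (5) preserve both inequalities, and (10) gives $\underline V\le V\le\overline V$.

Each entry moves monotonically within an interval of length $C$, by at least $\sigma h$ per update. This bounds the number of updates. ∎

### A.4 Estimates along an episode

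**Validity.** Suppose that the estimates are valid at the start of an episode, as they are initially. Any action that is carried out has $e_f\le\nu/2$.

A move with $p(\xi_k)\le\kappa/2$ therefore has $f\cdot n\le-2\nu$ at $(\xi_k,u_k)$, and it increases the depth. Any other move stays in $O$, since $\delta+Mh<\kappa/2$. So every $x_k$ lies in $O$, and velocities are measured over positive durations.

An exit has $\hat f\cdot n-e_f\ge2\nu$ at $(\xi_k,u_k)$. So it is also allowed for $W^-$, and (E) applies at $x_k$.

Thus each measured value is within $C\kappa$ of the true value at some point of the measured cell $X$. Its error on a child $X'$ is at most $L\operatorname{diam}X+C\kappa\le e(X')$, because $\sigma/P=\kappa/\theta$. The estimates therefore stay valid in both modes, and Theorem 3 applies.

**Abandoned episodes.** Each of them splits a cell with $e(X)>\nu/2$, hence with diameter at least $c$. So there are at most $C$ of them. From now on we consider an episode that is not abandoned.

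**Comparison of $\mu_g$ and $m$.** The masses of $\mu_f$ and $\mu_g$ are at most $m_0=2+1/\ln\frac1\gamma$. For every admissible $\varphi$,
$$\Big|\int\varphi\,d\mu_g-\int\varphi\,dm\Big|\le C\sigma\le\varepsilon/4. \tag{12}$$
Indeed, a move at step $k$ contributes an error of at most $C\kappa h\gamma^{kh}$, an exit at most $C\kappa$, and the truncation at most $C\sigma$.

**Comparison of $J$ and the tables.** No update (5) is possible. So the action of step $k$ satisfies
$$I^+(x_k)\le Q^++\sigma h+P\delta,\qquad I^-(x_k)\ge Q^--\sigma h-P\delta.$$
For a move we have $|\xi_k+h\hat f-x_{k+1}|\le he_f+C\kappa h$. With (3), this gives for both signs
$$\pm\big[I^\pm(x_k)-hg(z_k)-\gamma^hI^\pm(x_{k+1})\big]\le2h\,(e_g+Pe_f)(z_k)+C\sigma h.$$
For an exit, (4) gives $\pm[I^\pm(x_k)-g(z_k)]\le2e_g(z_k)+C\sigma$.

Multiply these inequalities by $\gamma^{kh}$ and sum. Since $|I^\pm|\le C$ on $\bar O$, a truncation leaves a remainder of at most $C\sigma$. With (6) and (12),
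$$\overline V(x_0)-J\le4B+\varepsilon/4,\qquad J-\underline V(x_0)\le4B+\varepsilon/4. \tag{13}$$
So an episode with $B\le\varepsilon/16$ is successful. For an informative episode we have $\varepsilon<16B$, and (13) gives
$$V(x_0)-J+2\varepsilon+\varepsilon/4<44B. \tag{14}$$

### A.5 Counting the cells

Let $K=2(44+16m_0)$. Fix a grid $i$ and write $\Lambda=\Lambda_i$. Say that a cell $X$, of any size, is *close* to a set $S\subset Z$ if
$$K\Lambda\,e(X)>a\operatorname{dist}(X,S)+\varepsilon. \tag{15}$$

**Lemma 3** *The number of cells close to $S$ is at most:*

- *$C(\Lambda/\varepsilon)^D$ for any $S$;*
- *$C\Lambda^D|S|\log(2/\varepsilon)$ for finite $S$;*
- *$C\Lambda^D(1+t)/\varepsilon$ if $U$ is finite and $S$ is the subset of $Z$ seen along a trajectory of duration $t$.*

*Proof.* We have $K\Lambda\sigma/P\le K\theta\varepsilon\le\varepsilon/2$. So a close cell of diameter $s$ satisfies $\Lambda s\ge c\varepsilon$ and $\operatorname{dist}(X,S)\le C\Lambda s$. The first of these inequalities gives the first bound.

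There are at most $C\Lambda^D$ cells with $\Lambda s\ge1$. This leaves at most $C\log(2/\varepsilon)$ values of $s$. For each of them, a ball of radius $\Lambda s$ has at most $C\Lambda^D$ cells of diameter $s$ within distance $C\Lambda s$. A finite set is covered by $|S|$ such balls. The set seen along a trajectory is covered by $C(1+t/(\Lambda s))$ of them. Summing over $s$ gives the other two bounds. ∎

### A.6 Convergence of the algorithm

We now prove Theorem 4. Part 1 was obtained in section A.4. Let $S$ be a witness of size $N$, and consider an informative episode that selects the grid $i$. By (12), (1) and (14),
$$a\int\operatorname{dist}(z,S)\,d\mu_i\le V(x_0)-J+2\varepsilon+\varepsilon/4<44B .$$
By (7) and (15), the cells that are not close to $S$ receive a total credit of at most
$$\frac1{KB}\int\big(a\operatorname{dist}(z,S)+\varepsilon\big)\,d\mu_i\le\frac{44+16m_0}{K}=\frac12 .$$
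So the close cells receive at least $1/2$.

Over the whole run, a cell receives less than 3. It has less than 1 before the episode in which its credit reaches 1. It gains at most 1 in that episode, and at most 1 in the next episode that uses it, after which it is split.

Hence the number $n_i$ of informative episodes that select the grid $i$ is at most 6 times the number of close cells. By Lemma 3,
$$n_g\le CN',\qquad n_f\le CP^DN'.$$

The total credit ever given in the grid $i$ is $n_i$, so at most $n_i$ of its cells reach credit 1. There are therefore at most $n_g$ readings, at most $n_f+C$ velocity measurements, and at most $n_f+n_g+C$ unsuccessful episodes. Since $P=2H/\theta$, parts 2 and 3 follow.

In part 4 every episode is unsuccessful by the choice of its initial state, so parts 1 and 3 give the claim. The last statement follows from Theorem 2. ∎

## B Appendix: proof of theorems 5 and 6

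### B.1 Monte Carlo and recording competitors

We turn each informative episode into a perturbation of $g$ that the competitor must detect. This is the block sensitivity argument of [Nisan, 1991], with the blocks supplied by the run of MRRL.

By section A.4, it suffices to count the informative episodes that select a given grid $i$. Write $\Lambda=\Lambda_i$. For such an episode, let $\mathcal X$ be the family of used cells of this grid. They are all split, so the families of different episodes are disjoint.

A cell with $K\Lambda e(X)>M/2$ has diameter at least $c/\Lambda$. So at most $C\Lambda^D$ of these episodes use such a cell. For each of the others, define
$$\varphi(z)=\max_{X\in\mathcal X}\big(K\Lambda e(X)-\varepsilon-a\operatorname{dist}(z,X)\big)^+ .$$
Then $0\le\varphi\le M/2$ and $\varphi$ is $a$-Lipschitz, so $g+\varphi$ is admissible. By (12) and (14),
$$\int\varphi\,dm\ge KB-\varepsilon m_0-\varepsilon/4\ge88B-\varepsilon/4>V(x_0)-J+2\varepsilon .$$
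Thus the VF of $g+\varphi$ exceeds $V(x_0)+2\varepsilon$ at $x_0\in\Omega$.

Run the competitor on $g$ and on $g+\varphi$ with the same random choices. Let $S$ be the set that it observes on $g$. If $\varphi$ vanishes on $S$, the two runs coincide and one of the two outputs is wrong. This has probability at most $2/3$. So with probability at least $1/3$, the function $\varphi$ is positive somewhere on $S$, and then some cell of $\mathcal X$ is close to $S$.

As the families are disjoint, the number of these episodes is at most 3 times the expected number of cells close to $S$. Lemma 3, applied to the readings or to each recorded trajectory, gives both parts of Theorem 5. ∎

### B.2 Sharpness of the exponent

Let $O$ be the ball of radius 4 centred at 0. Let $U$ consist of 0, the basis vectors and their opposites. Take
$$f(x,u)=u,\qquad r(x,u)=-|u|,\qquad R=0,\qquad M=L=2,\qquad\ln\tfrac1\gamma=1.$$
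Then (H1) and (H2) hold, $g$ has slack, and $V\equiv0$.

**The initial states.** Put $y_0=0$. For $j=1,\dots,k$, start episode $j$ at a point $y_j$ within $1/k$ of $y_{j-1}$ and at distance more than $2\varepsilon$ from all states visited so far. Such a point exists: the excluded set has volume at most $CkT\varepsilon^{d-1}$, which by the choice of $k$ is less than the volume of a ball of radius $1/k$. All the $y_j$ lie in the unit ball.

Adding $(2\varepsilon-|x-y_j|)^+$ to $g$ keeps it admissible and changes no earlier observation. It raises the value at $y_j$ to at least $2\varepsilon$, through the control 0. So $\overline V(y_j)-\underline V(y_j)\ge2\varepsilon$, and episode $j$ is unsuccessful.

**The competitor.** Let $c_1$ be a small constant. Using one net in each dyadic annulus, choose a set $E$ of $C\log(2/\varepsilon)$ points of the unit ball such that each $v$ in this ball is within $c_1(|v|+\varepsilon)$ of $E$.

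For each $v\in E$, the competitor runs one trajectory through $y_1+v,\dots,y_k+v$ along the coordinate directions. At each of these points it applies each control $u$, and then $-u$, for the time $1/k$. These trajectories stay in $O$ and last at most $C$. With $C$ more trajectories of bounded duration, it observes a $c_1$-net of $Z$. The observed set $S$ then satisfies
$$\operatorname{dist}((x,u),S)\le c_1(|x-y_j|+\varepsilon)\qquad\text{for all $j$ and all }(x,u)\in Z.$$
If all observations agree with $g$, the competitor returns 0. Otherwise it observes a $c\varepsilon$-net of $Z$, which determines the VF within $\varepsilon$. On our problem its cost is at most $C\log(2/\varepsilon)$.

It remains to check that the answer 0 is sure. Let $g'$ be admissible and equal to $g$ on $S$. Then $|g'-g|\le3c_1(|x-y_j|+\varepsilon)$. Along a trajectory from $y_j$ we have $|x(t)-y_j|\le\int_0^t|u|$, so
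$$\int|x-y_j|\,dm\le2\int_0^\tau\gamma^t|u(t)|\,dt=-2J.$$
For small $c_1$, it follows that $\int g'dm\le\varepsilon$ for every control, and $\int g'dm\ge-\varepsilon$ for the control 0. So the VF of $g'$ is within $\varepsilon$ of 0 on $\Omega$. ∎

## C Appendix: proof of theorem 1

Let $\omega$ be the modulus of continuity of $V$ on $\bar O$. It is bounded. We prove that
$$\omega(s)\le C\min(s,1)+\gamma^{t_0}\omega(As). \tag{16}$$
Since $\min(s,1)\le s^\alpha$, iterating (16) gives the theorem. It is enough to treat small $s$.

Choose $b\le1$ so small that on each ball $B(y_0,b)$ with $y_0\in\partial O$, the depth is $\mathcal C^2$ and each $f(\cdot,u)\cdot n$ stays within $\nu$ of its value at $y_0$. Let $t_0=b/(8M)$. Take $x,y\in\bar O$ with $|x-y|\le s$, and a control $u(\cdot)$ from $x$, with trajectory $x(t)$ and exit time $\tau$. We must show that
$$V(y)\ge J(x;u(\cdot))-Cs-\gamma^{t_0}\omega(As).$$

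If $p(x)>b/2$, use the same control from $y$. Both trajectories stay in $O$, within $e^{Lt_0}s$ of each other, up to time $t_0$. DP gives the claim.

Otherwise let $y_0=\pi(x)$. All the paths below stay in $B(y_0,b)$. By (H2) there are two cases.

*All controls point outward at $y_0$.* Use the same control from $y$. If neither trajectory exits before $t_0$, conclude as above. If one does, the other is then at depth at most $e^{Lt_0}s$, and its depth decreases at rate at least $3\nu$. So the exit times, the exit points and the functionals differ by at most $Cs$.

*Some $v\in U$ has $f(y_0,v)\cdot n(y_0)\le-4\nu$.* From $y$, hold $v$ during a time $A_1s$, which increases the depth. Then restart the clock and apply $u(\cdot)$, obtaining a path $y(t)$. For $t\le t_0$, Gronwall's lemma gives
$$|y(t)-x(t)-A_1sf(y_0,v)|\le C_0(1+bA_1)s,$$
where $C_0$ does not depend on $b$, $A_1$ or $\gamma$. After enlarging $C_0$, the mean value theorem gives
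$$p(y(t))-p(x(t))\ge\big(4\nu A_1-C_0(1+bA_1)\big)s .$$
This is nonnegative if we take $b\le\nu/C_0$ and $A_1=C_0/\nu$. So up to time $\min(\tau,t_0)$, the point $y(t)$ stays in $\bar O$ and within $As$ of $x(t)$, where $A=e^{Lt_0}(1+MA_1)$. The initial delay costs at most $Cs$.

If $\tau\ge t_0$, DP gives the claim. If $\tau<t_0$, the controls cannot all point inward at $y_0$, so (H2) provides an outward one. Applied from $y(\tau)$, it causes an exit within time $As/(3\nu)$, at distance at most $Cs$ from $x(\tau)$. The functionals again differ by at most $Cs$. ∎
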